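# Which rules of the Hämarik–Palm–Raus family for parameter choice in Tikhonov regularization are quasi-optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the family of rules R(q, k, s) of Hämarik, Palm and Raus for choosing the parameter in Tikhonov regularization. We assume that δ is an upper bound for the noise, that the threshold constant exceeds its critical value, and that the smallest solution of the defining equation is taken. These authors proved quasi-optimality for q = 3/2, k ≤ 3s/4, and asked whether it holds for k > 3s/4. We answer this affirmatively and classify the whole family. For noise levels not exceeding the norm of the exact data, a rule is quasi-optimal if and only if q = 3/2, or q > 3/2 and s ≤ 3, regardless of k. The remaining rules with q > 3/2 converge but saturate early, and we find their exact saturation exponent. We also show that a rule attains, up to a constant, the worst-case error of the best parameter for each individual operator and solution if and only if q ≥ 2 and s = 1. All results are proved for the m times iterated Tikhonov method.

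*MSC:* 65J20, 47A52

*Keywords:* Ill-posed problem; Tikhonov regularization; Parameter choice; Quasi-optimality; Oracle inequality; Saturation

## 1. Introduction

Let $A\neq0$ be a bounded linear operator between real Hilbert spaces $H$ and $F$, and let $u_*$ be the minimum-norm solution of

$$Au=f,\qquad f\in\mathcal R(A).$$

The available information consists of an element $\tilde f\in F$ and a number $\delta>0$. Throughout the paper $\|\tilde f-f\|\le\delta$, and $\delta$ may overestimate the noise by any factor. For a fixed integer $m\ge1$ and $\alpha>0$, the iterated Tikhonov approximation [1,2] is $u_\alpha=u_{m,\alpha}$, where

$$u_{0,\alpha}=0,\qquad u_{j,\alpha}=(\alpha I+A^*A)^{-1}(\alpha u_{j-1,\alpha}+A^*\tilde f).$$

We write $u_\alpha=R_\alpha\tilde f$, $u_\alpha^+=R_\alpha f$ and $R_\infty=0$. The ordinary Tikhonov method is the case $m=1$.

Put

$$B_\alpha=\sqrt\alpha\,(\alpha I+AA^*)^{-1/2},\qquad D_\alpha=I-B_\alpha^2,\qquad \kappa_\alpha=1+\alpha\|A\|^{-2}.$$

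For $m=1$, Hämarik, Palm and Raus [3] proposed to take the smallest solution $\alpha(\delta)$ of

$$\kappa_\alpha^{\tau}\,\frac{\|D_\alpha^kB_\alpha(Au_\alpha-\tilde f)\|^2}{\|D_\alpha^{sq/2}B_\alpha^{2q-2}(Au_\alpha-\tilde f)\|^{2/q}}=b\,\delta^{2-2/q},\tag{1}$$

where $3/2\le q\le2$, $s\ge0$ and $k\ge s/2$. Their exponent is $\tau=2k-s+1$ if $2k>s$, and $\tau=0$ if $2k=s$. Up to the value of $\tau$, the family contains the following rules.

(1) *The modified discrepancy principle (MD rule)* [4,5]: $q=3/2$, $k=s=0$.

(2) *The monotone error rule (ME rule)* [6]: $q=2$, $k=s=0$.

(3) *Rule R1* [7]: $q=3/2$, $s=4k/3$.

(4) *Rule R2* [8]: $q=2$, $k=s=1/2$.

We compare the error of a rule with the two quantities

$$E=\inf_{\alpha>0}\Big\{\|u_\alpha^+-u_*\|+\frac{\delta}{2\sqrt\alpha}\Big\},\qquad W=\sup_{\|g-f\|\le\delta}\ \inf_{\alpha>0}\|R_\alpha g-u_*\|.$$

One always has $W\le mE$. If the spectrum of $A^*A$ has large gaps, $W$ can be much smaller than $E$. The next definition is modelled on the notions of weak and strong quasi-optimality of Raus and Hämarik [9].

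**Definition 1.** A rule is *quasi-optimal* if $\|u_{\alpha(\delta)}-u_*\|\le CE$ whenever $\|\tilde f-f\|\le\delta\le\|f\|$, with $C$ independent of $A,u_*,\tilde f,\delta$. It is *strongly quasi-optimal* if the same holds with $W$ in place of $E$.

The condition $\delta\le\|f\|$ is absent from the definition in [3], but some restriction of this kind is necessary. If $\tau>2k-s$, $A=1$, $f=0$ and $\tilde f=\delta$, then the left-hand side of (1) tends to infinity with $\alpha$. Hence $u_{\alpha(\delta)}\ne0$, although $E=0$. We shall also give an estimate valid for all $\delta$.

Rules MD, ME and R1 are quasi-optimal [9]. For rule R2 this was proved in [8] under an additional assumption. For the family (1), the following is shown in [3, Theorem 5].

**Theorem 1** ([3]). *Let $m=1$, $q=3/2$ and $s/2\le k\le3s/4$. If $b$ exceeds an explicit constant and $\alpha(\delta)$ lies below an explicit multiple of $\|A\|^2$, then $\|u_{\alpha(\delta)}-u_*\|\le CE$.*

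The case $k>3s/4$ is posed in [3] as an open problem. It contains the exponents $s=2/3$, $k\in\{2,8\}$ used in the experiments of that paper. A version of the family for the iterated method appears in the conference note [10]. We quote that note from memory: it gives a sufficient condition for quasi-optimality corresponding to $s/2\le k\le sq/2$, $s\le1$. We claim no priority for that range, which includes rule R2.

In this paper we allow all $q>1$, $s\ge0$, $k\ge s/2$ and $\tau\ge0$, and every $b$ above the critical value $b_0$ defined in Section 2. For $m=1$ the results are as follows.

- The rule is quasi-optimal if and only if $q=3/2$, or $q>3/2$ and $s\le3$ (Theorem 4). This solves the open problem.
- If $q>3/2$ and $s>3$, the rule converges. It is order-optimal for $u_*\in\mathcal R((A^*A)^{p/2})$ exactly up to
$$p_*=\frac{sr}{s-3+r}-1<2,\qquad r=\frac q{q-1}$$
(Theorems 2 and 3). For instance, $q=2$, $s=4$ gives the rate $\delta^{5/8}$ in place of $\delta^{2/3}$.
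- The rule is strongly quasi-optimal if and only if $q\ge2$ and $s=1$ (Theorem 5). None of MD, ME, R1 and R2 satisfies this condition. Large errors of the ME rule for matrices with spectral gaps were observed numerically in [11].

The proof in [3] encloses $\alpha(\delta)$ between two parameters of rule R1, and one of the two comparisons needs $k\le3s/4$. We replace that comparison by a differential inequality (Lemma 2). For $q>3/2$ there is a second difficulty: $\alpha(\delta)$ can be so small that $\delta/\sqrt{\alpha(\delta)}$ is not $O(E)$. We then bound the propagated noise through the denominator in (1) (Lemmas 3 and 4). Spectral splitting at a balancing parameter is standard [1,2], and the Hölder estimate in Lemma 1 is a variant of the moment inequality in [3, Lemma 1].

Section 2 defines the family for general $m$, and Section 3 contains the estimates for its defining function. Quasi-optimality is treated in Section 4 and strong quasi-optimality in Section 5.

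## 2. The family of parameter choice rules

**General Rule R(q, k, s).** *Fix $q>1$, $s\ge0$, $k\ge s/2$ and $\tau\ge0$, put $r=q/(q-1)$, and let*

$$b>b_0:=\max_{0\le x\le1}x^{2k-s}(1-x)^m .$$

*Define*

$$d_0(\alpha)=\frac{\|D_\alpha^kB_\alpha(Au_\alpha-\tilde f)\|^2}{\|D_\alpha^{sq/2}B_\alpha^{(m+1)q-2m}(Au_\alpha-\tilde f)\|^{2/q}},\qquad d(\alpha)=\kappa_\alpha^\tau d_0(\alpha),$$

*and choose $\alpha(\delta)=\inf\{\alpha>0:\ d(\alpha)\ge b\delta^{2/r}\}$.*

We use the conventions $0^0=1$, $D_\alpha^0=I$ and $\inf\emptyset=\infty$. If the denominator vanishes for one $\alpha$, then both it and the numerator vanish for all $\alpha$, and we put $d_0=0$. For $m=1$ this is rule (1), and $b_0$ is the constant $b_{k,s}$ of [3].

We abbreviate

$$n=2m+1,\qquad h=(m+1)q,\qquad q_m=\frac{n}{m+1}.$$

Since

$$h-n=(q-1)(n-mr),\tag{2}$$

the inequalities $q\ge q_m$, $h\ge n$ and $mr\le n$ are equivalent, and equality holds in all three at the same time.

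Fix $b_1\in(b_0,b)$, for example the midpoint, and then $\eta\in(0,1/4]$ such that

$$b_0(1+2^m\eta)^{2/r}<b_1.\tag{3}$$

The letters $c,C$ denote positive constants that depend only on $m,q,k,s,\tau,b$ and these two fixed choices.

Let $P(\cdot)$ and $Q(\cdot)$ be the spectral measures of $A^*A$ and $AA^*$. Put $\mu_g=\|Q(\cdot)g\|^2$ for $g\in F$, and $\mu=\mu_{\tilde f}$. Note that $\mu_f(\{0\})=0$. For $\lambda\ge0$ let

$$x=x_\alpha(\lambda)=\frac{\lambda}{\alpha+\lambda},\qquad y=y_\alpha(\lambda)=\frac{\alpha}{\alpha+\lambda},\qquad z=z_\alpha(\lambda)=\min\Big\{1,\frac\alpha\lambda\Big\}.$$

Then $z/2\le y\le z$, and $x\ge1/2$ for $\lambda\ge\alpha$. From $Au_\alpha-\tilde f=-B_\alpha^{2m}\tilde f$ we get $d_0=M/N^{1/q}$, where

$$M(\alpha)=\int x^{2k}y^n\,d\mu,\qquad N(\alpha)=\int(x^sy^{m+1})^q\,d\mu .$$

For $0<p\le2m$ define

$$\beta_p(\alpha)=\|\alpha^{p/2}(\alpha I+A^*A)^{-p/2}u_*\|=\Big(\int y^p\lambda^{-1}d\mu_f\Big)^{1/2},\qquad E_p=\inf_{\alpha>0}\Big\{\beta_p(\alpha)+\frac\delta{2\sqrt\alpha}\Big\}.$$

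The function $\beta_p$ is continuous and nondecreasing in $\alpha$, with limits $0$ at $\alpha=0$ and $\|u_*\|$ at $\alpha=\infty$. It is nonincreasing in $p$. Moreover, $\beta(\alpha):=\beta_{2m}(\alpha)=\|u_\alpha^+-u_*\|$ and $E_{2m}=E$.

For $a>0$ we have $z_a^{p+1}\le4^m(a/\lambda)y_a^p$. Together with the triangle inequality this gives

$$\Big(\int z_a^{p+1}d\mu_f\Big)^{1/2}\le2^m\sqrt a\,\beta_p(a),\qquad\Big(\int z_a^{p+1}d\mu\Big)^{1/2}\le\delta+2^m\sqrt a\,\beta_p(a).\tag{4}$$

For a Borel set $S$ one has $\|P(S)R_\alpha g\|^2=\int_S(1-y^m)^2\lambda^{-1}d\mu_g$, with the integrand equal to zero at $\lambda=0$. Since $x\le1-y^m\le\min\{1,mx\}$,

$$\frac{xy}\alpha\le\frac{(1-y^m)^2}\lambda\le\min\Big\{\frac1\lambda,\ \frac{m^2xy}\alpha\Big\}.\tag{5}$$

In particular,

$$\|u_\alpha-u_*\|\le\beta(\alpha)+\delta\|R_\alpha\|\le\beta(\alpha)+\frac{m\delta}{2\sqrt\alpha}.\tag{6}$$

For small $\alpha$ we need another splitting. Let $\alpha\le a\le L$, and suppose that $AA^*$ has no spectrum in $(a,L)$. The choice $L=a$ is always allowed. With $P_0=P([0,a])$ and $P_1=I-P_0$,

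$$u_\alpha-u_*=P_1(u_\alpha^+-u_*)-P_0u_*+P_1R_\alpha(\tilde f-f)+P_0u_\alpha .$$

We have $\|P_0u_*\|\le2^m\beta(a)$, because $y_a\ge1/2$ on $[0,a]$. Therefore (5) yields

$$\|u_\alpha-u_*\|\le(1+2^m)\beta(a)+\frac\delta{\sqrt L}+m\Big(\frac1\alpha\int_{[0,a]}xy\,d\mu\Big)^{1/2}.\tag{7}$$

## 3. Estimates for the function $d(\alpha)$

The first lemma shows that the rule is well defined and deals with the factor $\kappa_\alpha^\tau$.

**Lemma 1.** *For every Borel set $S$,*

$$\int_Sx^{2k}y^n\,d\mu\le b_0\,\mu(S)^{1/r}N(\alpha)^{1/q}.\tag{8}$$

*We have $\alpha(\delta)>0$, and $d_0(\alpha)\le b\delta^{2/r}$ for all finite $\alpha\le\alpha(\delta)$. If $\alpha(\delta)<\infty$, then it is the smallest solution of $d(\alpha)=b\delta^{2/r}$, and one of the following holds:*

(A) *$\kappa_{\alpha(\delta)}^\tau\le b/b_1$ and $d_0(\alpha(\delta))\ge b_1\delta^{2/r}$;*

(B) *$\kappa_{\alpha(\delta)}^\tau>b/b_1$, $\tau>0$ and $\alpha(\delta)\ge c\|A\|^2$.*

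**Proof.** Write $x^{2k}y^n=(x^sy^{m+1})(x^{2k-s}y^m)$. By Hölder's inequality,

$$\int_Sx^{2k}y^n\,d\mu\le N(\alpha)^{1/q}\Big(\int_S(x^{2k-s}y^m)^r\,d\mu\Big)^{1/r},$$

which gives (8). As $\alpha\to0$, the last integrand stays below $b_0^r$ and tends to zero for each $\lambda>0$. Also $\mu(\{0\})=\|Q(\{0\})(\tilde f-f)\|^2\le\delta^2$. Hence $\limsup_{\alpha\to0}d(\alpha)\le b_0\delta^{2/r}$.

The remaining assertions follow from the continuity of $d$ and from $\kappa_\alpha\ge1$. In case (B) one can take $c=(b/b_1)^{1/\tau}-1$. □

The next lemma controls the approximation error as long as $d_0$ stays bounded. It needs no upper bound on $k$.

**Lemma 2.** *Let $q\ge q_m$, $0<a\le\hat\alpha\le\infty$ and $\sqrt a\,\beta(a)\le\delta$. If $d_0\le b_2\delta^{2/r}$ on $(a,\hat\alpha)$ for some $b_2\ge0$, then*

$$\beta(\hat\alpha)\le C(1+b_2)^{r/2}\frac\delta{\sqrt a}.$$

**Proof.** Put

$$\Phi(\alpha)=\delta^2+\int z_\alpha^n\,d\mu,\qquad T(\alpha)=\int_{(\alpha,\infty)}\Big(\frac\alpha\lambda\Big)^n d\mu .$$

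By Fubini's theorem, $\Phi(\alpha)=\Phi(a)+n\int_a^\alpha T(t)\,dt/t$. Thus $\Phi$ is locally absolutely continuous, and $\alpha\Phi'=nT$ almost everywhere. By (4) with $p=2m$, $\Phi(a)\le C\delta^2$.

For $\lambda>\alpha$ we have $x\ge1/2$ and $y\ge\alpha/(2\lambda)$, so $T\le2^{2k+n}M$. Since $h\ge n$, we also have $N\le\Phi$. Consequently, almost everywhere on $(a,\hat\alpha)$,

$$\alpha\Phi'\le n2^{2k+n}b_2\,\delta^{2/r}\Phi^{1/q}.$$

This says that $\alpha(\Phi^{1/r})'\le Cb_2\delta^{2/r}$. Integration gives

$$\Phi(\alpha)\le C(1+b_2)^r\delta^2\Big(1+\ln\frac\alpha a\Big)^r,\qquad a\le\alpha<\hat\alpha.\tag{9}$$

For $\alpha<\lambda$, the $\alpha$-derivative of $z_\alpha^{2m}/\lambda$ equals $2m\alpha^{-2}(\alpha/\lambda)^n$. For $\alpha>\lambda$ it is zero. A second application of Fubini's theorem gives

$$\beta(\hat\alpha)^2\le\int z_{\hat\alpha}^{2m}\frac{d\mu_f}\lambda=\int z_a^{2m}\frac{d\mu_f}\lambda+2m\int_a^{\hat\alpha}\Big(\int_{(\alpha,\infty)}z_\alpha^n\,d\mu_f\Big)\frac{d\alpha}{\alpha^2},$$

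where $z_\infty=1$. The first term on the right is at most $4^m\beta(a)^2\le4^m\delta^2/a$. The inner integral is at most $2\Phi(\alpha)$, since $\|\tilde f-f\|\le\delta$. It remains to use (9) and

$$\int_a^\infty\Big(1+\ln\frac\alpha a\Big)^r\frac{d\alpha}{\alpha^2}=\frac Ca.\qquad\square$$

The last two lemmas concern a parameter that reaches the threshold early.

**Lemma 3.** *Let $0<\alpha<a$, $\sqrt a\,\beta(a)\le\eta\delta$ and $d_0(\alpha)\ge b_1\delta^{2/r}$. Then $\mu([0,a])\le(1+2^m\eta)^2\delta^2$ and*

$$0<\delta^{2/r}N(\alpha)^{1/q}\le C\int_{(a,\infty)}y_\alpha^n\,d\mu.\tag{10}$$

**Proof.** The bound on $\mu([0,a])$ follows from (4). We have $N(\alpha)>0$ because $d_0(\alpha)>0$. Splitting $M$ at $\lambda=a$ and using (8), we obtain

$$b_1\delta^{2/r}N^{1/q}\le M\le b_0(1+2^m\eta)^{2/r}\delta^{2/r}N^{1/q}+\int_{(a,\infty)}y^n\,d\mu .$$

By (3), the first term on the right can be absorbed on the left. □

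For $q\ge q_m$ define

$$\sigma=\max\{s,n\},\qquad p_*=\frac{mr\sigma}{\sigma-n+mr}-1=2m-\frac{(n-mr)(\sigma-n)}{\sigma-n+mr}.\tag{11}$$

Then $0<mr-1\le p_*\le2m$, and $p_*=2m$ if and only if $q=q_m$ or $s\le n$.

**Lemma 4.** *Let $q\ge q_m$, $0<\alpha<a$, $\sqrt a\,\beta_{p_*}(a)\le\eta\delta$ and $d_0(\alpha)\ge b_1\delta^{2/r}$. Then*

$$\frac1\alpha\int_{[0,a]}x_\alpha y_\alpha\,d\mu\le\frac{C\delta^2}a.\tag{12}$$

**Proof.** Lemma 3 applies, since $\beta\le\beta_{p_*}$. Put $t=\alpha/a$, $\ell=p_*+1$ and $X=N(\alpha)/\delta^2>0$. On $(a,\infty)$ we have $x\ge1/2$ and $y\le tz_a$. With (4) this gives

$$\int_{(a,\infty)}y^h\,d\mu\le2^{sq}X\delta^2,\qquad\int_{(a,\infty)}y^\ell\,d\mu\le Ct^\ell\delta^2.\tag{13}$$

Suppose first that $q=q_m$, so that $h=\ell=n$. Let $Y=\delta^{-2}\int_{(a,\infty)}y^n\,d\mu$. By (10) and (13), $Y>0$ and $Y^{1/q}\le CX^{1/q}\le CY$. Hence $c\le Y\le Ct^n$, so $t\ge c$. Now (12) follows from $\mu([0,a])\le C\delta^2$.

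Suppose next that $q>q_m$, so that $\ell\le n<h$. Write $n=\theta h+(1-\theta)\ell$ with $\theta=(n-\ell)/(h-\ell)\in[0,1)$. By (10), Hölder's inequality and (13),

$$X^{1/q}\le CX^\theta t^{\ell(1-\theta)}.\tag{14}$$

From (2) and (11) we compute

$$1-\theta=\frac{(q-1)(n-mr)}{h-\ell},\qquad1-q\theta=\frac{(q-1)(\ell-mr)}{h-\ell},\qquad\ell-mr=\frac{\ell(n-mr)}\sigma>0 .$$

Thus $1-q\theta>0$ and $\ell(1-\theta)/(1-q\theta)=\sigma$. Inequality (14) therefore gives $X^{1/q}\le Ct^\sigma$.

Since $\sigma\ge s$ and $\sigma\ge m+1$, we have $(xy)^{\sigma q}\le(x^sy^{m+1})^q$. Hölder's inequality with exponent $\sigma q$ yields

$$\int_{[0,a]}xy\,d\mu\le N(\alpha)^{1/(\sigma q)}\mu([0,a])^{1-1/(\sigma q)}\le C\delta^2X^{1/(\sigma q)}\le Ct\delta^2 .$$

This is (12). □

## 4. Convergence and quasi-optimality of the family

We first prove an oracle inequality for every rule with $q\ge q_m$, and then show that it is sharp.

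**Theorem 2.** *Let $q\ge q_m$, $s\ge0$, $k\ge s/2$, $\tau\ge0$, $b>b_0$ and $\|\tilde f-f\|\le\delta$. Let $p_*$ be given by (11). Then rule R(q, k, s) satisfies*

$$\|u_{\alpha(\delta)}-u_*\|\le C\Big(E_{p_*}+\frac\delta{\|A\|}\Big).\tag{15}$$

*The term $\delta/\|A\|$ can be omitted in each of the following cases:*

(i) *$\delta\le\|A\|\|u_*\|$, in particular $\delta\le\|f\|$;*

(ii) *$\tau=0$;*

(iii) *$\alpha(\delta)<\infty$ and $\kappa_{\alpha(\delta)}^\tau\le b/b_1$.*

**Proof.** Write $\hat\alpha=\alpha(\delta)$ and $p=p_*$.

If $u_*=0$, then $\|\tilde f\|\le\delta$, and (8) gives $d_0\le b_0\delta^{2/r}$. Case (A) of Lemma 1 is then impossible. Either $\hat\alpha=\infty$ and the error is zero, or (B) holds and (6) bounds the error by $C\delta/\|A\|$.

Let $u_*\ne0$, and choose $a>0$ with $\sqrt a\,\beta_p(a)=\eta\delta$. For $\alpha\ge a$ we have $\beta_p(\alpha)\ge\eta\delta/\sqrt a$. For $\alpha\le a$ we have $\delta/(2\sqrt\alpha)\ge\eta\delta/\sqrt a$. Hence

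$$\beta(a)\le\beta_p(a)=\frac{\eta\delta}{\sqrt a}\le E_p .$$

There are three cases.

- If $\hat\alpha\ge a$, then Lemma 2 with $b_2=b$ and (6) bound the error by $C\delta/\sqrt a\le CE_p$.
- If $\hat\alpha<a$ and (A) holds, then Lemma 4 and (7) with $L=a$ give the same bound.
- If $\hat\alpha<a$ and (B) holds, then (6) bounds the error by $\beta(a)+C\delta/\|A\|$.

This proves (15).

The term $\delta/\|A\|$ arose only under (B), which is excluded in cases (ii) and (iii). For (i), note that $\beta_p(\alpha)\ge2^{-m}\|u_*\|$ if $\alpha\ge\|A\|^2$, and $\delta/(2\sqrt\alpha)\ge\delta/(2\|A\|)$ otherwise. Thus $E_p\ge2^{-m}\min\{\|u_*\|,\delta/\|A\|\}$. □

Since $E_{p_*}\to0$ as $\delta\to0$, every rule with $q\ge q_m$ converges for every $u_*$. If $u_*=(A^*A)^{p/2}v$ with $0<p\le p_*$, then $\beta_{p_*}(\alpha)\le\beta_p(\alpha)\le\alpha^{p/2}\|v\|$, and therefore

$$\|u_{\alpha(\delta)}-u_*\|\le C\Big(\|v\|^{\frac1{p+1}}\delta^{\frac p{p+1}}+\frac\delta{\|A\|}\Big).\tag{16}$$

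The next theorem shows that the exponent $p_*$ cannot be increased for any compact operator of infinite rank. The normalization $\|A\|=1$ is no restriction, since the rule is invariant under scaling.

**Theorem 3.** *Let $A$ be compact and of infinite rank, with $\|A\|=1$. Let $Av_j=\sqrt{\lambda_j}f_j$ be its singular system, with $\lambda_1=1$. Take $u_*=v_1$, so that $f=f_1$ and $E_p\le\frac32\delta^{p/(p+1)}$ for all $p\in(0,2m]$.*

(a) *If $\tilde f=f$ and $\delta\le1$, then $\|u_{\alpha(\delta)}-u_*\|\ge c\,\delta^{2/r}$ for every rule of the family.*

(b) *If $q>q_m$ and $s>n$, then there are $\delta_j\to0$ and data $\tilde f_j$ with $\|\tilde f_j-f\|=\delta_j$ for which*

$$\|u_{\alpha(\delta_j)}-u_*\|\ge c\,\delta_j^{p_*/(p_*+1)}.$$

**Proof.** The bound on $E_p$ follows from $\beta_p(\alpha)\le\alpha^{p/2}$ with $\alpha=\delta^{2/(p+1)}$.

(a) Here

$$d(\alpha)=(1+\alpha)^{\tau-2k+s-m}\alpha^m,\tag{17}$$

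which is at most $C\alpha^m$ for $\alpha\le1$. Thus $\alpha(\delta)\ge\min\{1,c\delta^{2/(mr)}\}$. The error equals $y_{\alpha(\delta)}(1)^m$, and the assertion follows.

(b) For large $j$, define positive numbers $\gamma$, $\xi$ and $\delta=\delta_j$ by

$$\xi=\gamma^{(n-mr)/s},\qquad\gamma\xi=\lambda_j,\qquad\delta=\gamma^{mr/2}.$$

All three tend to zero as $j\to\infty$. They satisfy $\delta^{2/r}=\gamma^m$ and $\delta^2\xi^s=\gamma^n$. Put $\tilde f_j=f_1+\delta f_j$.

Let $K\ge1$ and $\alpha=K\gamma\le1$. The component $f_1$ gives $M(\alpha)\ge2^{-2k-n}K^n\gamma^n$. Since $y_\alpha(1)\le\alpha$ and $x_\alpha(\lambda_j)\le\xi$,

$$\delta^{2/r}N(\alpha)^{1/q}\le\delta^{2/r}\big(\alpha^{m+1}+\delta^{2/q}\xi^s\big)\le2K^{m+1}\gamma^n .$$

Hence $d(K\gamma)\ge2^{-2k-n-1}K^m\delta^{2/r}$. Fix $K$ so that $2^{-2k-n-1}K^m\ge b$. Then $\hat\alpha=\alpha(\delta)\le K\gamma$ for large $j$.

Using $1-y^m\ge x$, we obtain

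$$\langle u_{\hat\alpha}-u_*,v_j\rangle\ge\frac{\delta\sqrt{\lambda_j}}{\hat\alpha+\lambda_j}\ge\frac\delta{K+1}\sqrt{\frac\xi\gamma}.$$

Finally, $\xi/\gamma=\gamma^{-(s-n+mr)/s}=\delta^{-2/(p_*+1)}$ by (11). □

**Theorem 4.** *Let $q>1$, $s\ge0$, $k\ge s/2$, $\tau\ge0$ and $b>b_0$. Rule R(q, k, s) is quasi-optimal if and only if*

$$q=\frac{2m+1}{m+1},\qquad\text{or}\qquad q>\frac{2m+1}{m+1}\ \text{ and }\ s\le2m+1 .$$

**Proof.** In these cases $p_*=2m$, and Theorem 2(i) applies.

For the converse, use the example of Theorem 3, where $E\le\frac32\delta^{2m/n}$. If $q<q_m$, then $2/r<2m/n$, and part (a) excludes quasi-optimality. If $q>q_m$ and $s>n$, then $p_*/(p_*+1)<2m/n$, and part (b) excludes it. □

**Remark 1.** For $q>q_m$, the estimate (6) could not have given Theorem 4. In example (17) we have $\alpha(\delta)\le C\delta^{2/(mr)}$ for small $\delta$. Hence $\delta/\sqrt{\alpha(\delta)}\ge c\delta^{1-1/(mr)}$, whereas $E\le\frac32\delta^{1-1/n}$ and $mr<n$.

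**Remark 2.** The constant $b_0$ cannot be lowered. If $0<b<b_0$, choose $K>0$ such that $x=1/(1+K)$ satisfies $x^{2k-s}(1-x)^m>b$. In the setting of Theorem 3, keep $\delta$ fixed and take $\tilde f=f_1+\delta f_j$. Then $d(K\lambda_j)\to x^{2k-s}(1-x)^m\delta^{2/r}$ as $j\to\infty$. Thus $0<\alpha(\delta)\le K\lambda_j$ for large $j$, and the error is at least $\delta/((1+K)\sqrt{\lambda_j})$, which is unbounded.

**Remark 3.** Let $q\ge q_m$ and $b>b_0$, and let $\bar\alpha$ be any solution of $d(\alpha)=b\delta^{2/r}$, for example the largest one. The alternative (A), (B) also holds at $\bar\alpha$. The proof of Theorem 2 therefore gives (15) for $\bar\alpha$, with $C$ replaced by $C(1+b_2)^{r/2}$. Here $b_2=\delta^{-2/r}\sup_{\alpha\le\bar\alpha}d_0(\alpha)$ depends only on the given data.

## 5. Strong quasi-optimality

We now replace $E$ by $W$. This singles out one value of $s$.

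**Theorem 5.** *Let $q>1$, $s\ge0$, $k\ge s/2$, $\tau\ge0$ and $b>b_0$. Rule R(q, k, s) is strongly quasi-optimal if and only if $q\ge2$ and $s=1$. In that case*

$$\|u_{\alpha(\delta)}-u_*\|\le CW\qquad\text{whenever}\qquad\|\tilde f-f\|\le\delta\le\|A\|\|u_*\|.$$

**Proof.** *Sufficiency.* Let $q\ge2$, $s=1$ and $\delta\le\|A\|\|u_*\|$, and write $\hat\alpha=\alpha(\delta)$. By Theorem 2 the error is at most $CE$.

*Step 1: a lower bound for $W$.* The norm $\|R_\alpha\|$ is the maximum of $(1-y_\alpha^m)/\sqrt\lambda$ over the spectrum of $AA^*$. It is positive, continuous and nonincreasing in $\alpha$, and it tends to zero as $\alpha\to\infty$. Hence there is $a>0$ with

$$w:=\beta(a)=\delta\|R_a\|.$$

Let $S=\{\lambda>0:\ (1-y_a^m)/\sqrt\lambda>\|R_a\|/2\}$. This open set meets the spectrum, so $Q(S)\ne0$. Choose $e$ in the range of $Q(S)$ with $\|e\|=\delta$. If $Q(S)f\ne0$, take $e$ to be a negative multiple of $Q(S)f$. Then, for all $\alpha$,

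$$\langle R_\alpha e,u_\alpha^+-u_*\rangle=-\int_S\frac{(1-y^m)y^m}\lambda\,\langle Q(d\lambda)e,f\rangle\ge0 .$$

It follows that $\|R_\alpha(f+e)-u_*\|\ge\max\{\beta(\alpha),\|R_\alpha e\|\}$. This maximum is at least $w$ for $\alpha\ge a$, and at least $w/2$ for $\alpha\le a$. Thus $w\le2W$, and it suffices to bound the error by $Cw$.

We also have

$$w\ge c\,\delta/\|A\|.\tag{18}$$

Indeed, if $a\ge\|A\|^2$, then $\beta(a)\ge2^{-m}\|u_*\|$. Otherwise $\|R_a\|\ge\|A\|/(a+\|A\|^2)\ge1/(2\|A\|)$.

*Step 2: reduction to a spectral gap.* Put $\varepsilon=a\|R_a\|^2$, so that

$$aw^2=a\beta(a)^2=\varepsilon\delta^2 .$$

If $\varepsilon\ge\eta^2$, then $E\le\beta(a)+\delta/(2\sqrt a)\le Cw$, and we are done.

Assume $\varepsilon<\eta^2$. By (5), $x_ay_a\le\varepsilon$ on the spectrum. On the other hand, $x_ay_a\ge\frac14\min\{\lambda/a,a/\lambda\}$. The spectrum therefore lies in

$$[0,4\varepsilon a]\cup[L,\infty),\qquad L=\frac a{4\varepsilon}>a .$$

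Note that $\delta/\sqrt L=2w$, and that $\mu([0,a])\le C\delta^2$ by (4).

*Step 3: the case $\hat\alpha\ge a$.* Let $\alpha=\min\{\hat\alpha,L\}$ and $T=\int_{[L,\infty)}(\alpha/\lambda)^n\,d\mu$. As in Lemma 2,

$$T\le2^{2k+n}M(\alpha)\le C\delta^{2/r}N(\alpha)^{1/q}.$$

Since $s=1$, and $x_\alpha\le4\varepsilon$ on the lower part of the spectrum,

$$N(\alpha)\le(4\varepsilon)^q\mu([0,a])+(\alpha/L)^{h-n}T .$$

By (2) and $r\le2$, we have $(h-n)/q=(n-mr)/r\ge1/r$. Consequently

$$T\le C\varepsilon\delta^2+C\Big(\frac{\delta^2\alpha}L\Big)^{1/r}T^{1/q}\le C\alpha w^2+C(\alpha w^2)^{1/r}T^{1/q}.$$

Young's inequality gives $T\le C\alpha w^2$. Hence

$$\beta(\alpha)^2\le\|P([0,a])u_*\|^2+\frac1\alpha\int_{[L,\infty)}\Big(\frac\alpha\lambda\Big)^nd\mu_f\le4^mw^2+\frac{2T}\alpha+\frac{2\delta^2}L\le Cw^2 .$$

If $\hat\alpha\le L$, then (6) bounds the error by $\beta(\alpha)+\delta\|R_a\|\le Cw$. If $\hat\alpha>L$, then $E\le\beta(L)+\delta/(2\sqrt L)\le Cw$, which also suffices.

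*Step 4: the case $\hat\alpha<a$.* If (B) holds, then (6) and (18) bound the error by $w+C\delta/\|A\|\le Cw$.

Suppose that (A) holds, and put $t=\hat\alpha/a$. By (4) and the spectral gap,

$$\int_{(a,\infty)}z_a^n\,d\mu\le2\cdot4^m\varepsilon\delta^2+2(4\varepsilon)^n\delta^2\le C\varepsilon\delta^2 .$$

Since $y_{\hat\alpha}\le tz_a$ on $(a,\infty)$, Lemma 3 gives $\delta^{2/r}N(\hat\alpha)^{1/q}\le Ct^n\varepsilon\delta^2$. On $[0,a]$ we have $y_{\hat\alpha}\ge t/2$. Using $s=1$ and Hölder's inequality, we get

$$\int_{[0,a]}x_{\hat\alpha}y_{\hat\alpha}\,d\mu\le\Big(\frac2t\Big)^mN(\hat\alpha)^{1/q}\mu([0,a])^{1/r}\le Ct^{m+1}\varepsilon\delta^2\le C\hat\alpha w^2 .$$

Now (7) bounds the error by $Cw$.

*Necessity.* Let $q<2$. Take $H=F=\mathbb R$, $A=1$, $u_*=\tilde f=1$ and $\delta\le1$. Then $W\le\delta$. Formula (17) holds again, so the error is at least $c\delta^{2/r}$. Since $r>2$, the rule is not strongly quasi-optimal.

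Let $q\ge2$ and $s\ne1$. For $0<\varepsilon<1$ and $L\ge1/\varepsilon$, take $H=F=\mathbb R^2$ and

$$A=\operatorname{diag}(\sqrt\varepsilon,\sqrt L),\qquad u_*=(0,\sqrt\varepsilon L^m),\qquad\tilde f=f+(1,0),\qquad\delta=1 .$$

Then $\|f\|^2=\varepsilon L^n\ge1$. By (5) and (6),

$$W\le\beta(1)+\|R_1\|\le(m+1)\sqrt\varepsilon.\tag{19}$$

With $x,y$ evaluated at $\lambda=\varepsilon$, we have

$$M(\alpha)\le x^{2k}y^n+\varepsilon\alpha^n,\qquad N(\alpha)\ge(x^sy^{m+1})^q .$$

Since $h>n$, both inequalities become equalities in the limit $L\to\infty$. Define the increasing function

$$\psi(\alpha)=\frac{\varepsilon\alpha^n}{x^sy^{m+1}}=\varepsilon^{1-s}\alpha^m(\alpha+\varepsilon)^{s+m+1}.$$

Then

$$d(\alpha)\le(1+\alpha/L)^\tau\big(b_0+\psi(\alpha)\big),\qquad\liminf_{L\to\infty}d(\alpha)\ge\psi(\alpha).$$

Fix any $K>1$.

If $s<1$, choose $\varepsilon$ so small that $b_0+\psi(K)<b$. Then choose $L\ge\max\{K,1/\varepsilon\}$ so large that $d<b$ on $(0,K]$. Thus $\alpha(\delta)\ge K$, and the second component of the error has modulus at least

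$$\sqrt\varepsilon L^m\Big(\frac K{K+L}\Big)^m\ge\sqrt\varepsilon\Big(\frac K2\Big)^m .$$

If $s>1$, choose $\varepsilon\le1/K$ so small that $\psi(1/K)>b$. Then choose $L\ge1/\varepsilon$ so large that $d(1/K)>b$. Thus $\alpha(\delta)\le1/K$, and the first component of the error is at least

$$\frac{\sqrt\varepsilon}{\alpha(\delta)+\varepsilon}\ge\frac{K\sqrt\varepsilon}2 .$$

Since $K$ is arbitrary, (19) excludes strong quasi-optimality in both cases. □

For $m=1$, the simplest rule covered by Theorem 5 has $q=2$, $s=1$, $k=1/2$ and $\tau=0$. It takes the smallest solution of

$$\frac{\|A^*(Au_{2,\alpha}-\tilde f)\|^2}{\|AA^*(Au_{3,\alpha}-\tilde f)\|}=b\delta,\qquad b>1,$$

and returns $u_{1,\alpha}$, or zero if there is no solution. Each evaluation requires three solves with the same operator $\alpha I+A^*A$.

## 6. Conclusion

For the smallest solution, $b>b_0$ and $\|\tilde f-f\|\le\delta\le\|f\|$, quasi-optimality of rule R(q, k, s) depends only on $q$ and $s$. It holds exactly when $q=(2m+1)/(m+1)$, or when $q$ is larger and $s\le2m+1$. In particular, the restriction $k\le3s/4$ in [3] can be removed. For larger $q$ and $s>2m+1$, the rule saturates at the exponent (11). Strong quasi-optimality holds exactly for $q\ge2$ and $s=1$.

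We have not treated the boundary value $b=b_0$ or underestimated noise levels. The constants have not been optimized, and those given by our proofs grow with $k$.
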